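# Uniform minimal time for discrete crowd models with a localized vector field

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ indistinguishable agents carried by a smooth velocity field in dimension $d\geqslant 2$, with a Lipschitz control localized on a connected open set. Every finite crowd in a compact region has to be steered to its image by a fixed diffeomorphism isotopic to the identity. Under the usual geometric condition, this is possible after a time that does not depend on $n$. We ask whether the size of the control can also be independent of $n$.

We first prove that controls of size $O(\log n)$ suffice after that time. We then compute a second minimal time, which can be strictly larger, in two geometries: a convex region crossing a straight control corridor, and a convex blind spot in a simply connected space. The cost is of order exactly $\log n$ between the two times, and bounded after the second one. For a blind spot crossed in time $\tau$, the worst target requires time $2\tau$ in $\mathbb R^d$, but $3\tau$ on the sphere.

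## I. Introduction

Control of crowds is motivated by problems such as traffic regulation and the evacuation of pedestrians. In these problems the agents are numerous, and one can often act only on a fixed part of the space. It is then important to know how a control strategy deteriorates when agents are added.

We study this question for the model of Duprez, Morancey and Rossi [1]. A crowd is a finite set $X=\{x_1,\dots,x_n\}$ of indistinguishable agents, with dynamics
$$\dot x_i(t)=v(x_i(t))+u(x_i(t),t),\qquad u=0\ \text{ outside }\omega. \tag{1}$$
Let $t^0(x)$ and $t^1(x)$ be the times that the uncontrolled trajectory through $x$ needs to reach $\omega$, forward and backward. Apart from finitely many exceptional small times, $X^0$ can be steered to $X^1$ in time $T$ if and only if $T$ exceeds
$$M_e(X^0,X^1)=\min_{\sigma\in\mathbb S_n}\max_i\big(t^0(x^0_i)+t^1(x^1_{\sigma(i)})\big). \tag{2}$$
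This is proved in [1] for convex $\omega$, and in [3] for bounded connected $\omega$.

The time (2) does not grow with $n$. The control of [1], however, is built in disjoint balls that follow the agents, and its Lipschitz constant is not estimated. We therefore fix a compact region $C$ and a diffeomorphism $f$, and ask:

*At which times can every finite crowd $X\subset C$ be steered to $f(X)$, with a bound on the control that does not depend on $X$?*

Targets of the form $f(X)$ remove a trivial obstruction, since a bounded Lipschitz control cannot send two very close agents far apart.

The answer is not given by (2), even for a constant field $v$ and a rectangle $\omega$. In two model geometries we show that it involves a second minimax, over paths instead of permutations. Between the two resulting times, the cost is of order $\log n$. The logarithmic upper bound holds in every geometry.

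To our knowledge, this question has not been studied. The closest results concern continuous crowds. Approximate controllability with Lipschitz controls is proved in [2], as well as exact controllability with Borel controls, for which uniqueness of solutions may fail. The approximate minimal time is computed in [3]. We borrow from these papers the idea of cutting the crowd into cells, but here no agent may be lost between the cells.

For control of diffeomorphisms and finite ensembles without a localization constraint, see [4], [5], [6], and see [7] for quantitative interpolation by autonomous flows. A uniform control time that exceeds the expected one also occurs, for different reasons, in vanishing viscosity problems [8]. The paths in our formula resemble the evasion paths of sensor networks [9].

Section II contains the setting and the statements, and Section III the proofs. Section IV summarizes the construction and gives three explicit examples.

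## II. Main results

The space $\mathcal M$ is either $\mathbb R^d$ or a compact connected oriented Riemannian manifold without boundary, of dimension $d\geqslant2$. The field $v$ is smooth, bounded and Lipschitz, and $\Phi_t$ is its flow. The set $\omega$ is nonempty, open and connected. All controls satisfy the following condition.

**Condition 1** (Carathéodory condition). The field $u$ vanishes outside $\omega$, is measurable in time, and
$$\|u\|:=\sup_t\big(\|u(\cdot,t)\|_\infty+\operatorname{Lip}u(\cdot,t)\big)<\infty .$$

We denote the flow of $v+u$ by $\Psi_t$, and set
$$t^0(x):=\inf\{t\geqslant0:\Phi_t(x)\in\omega\},\qquad t^1(x):=\inf\{t\geqslant0:\Phi_{-t}(x)\in\omega\}.$$
Both functions are upper semicontinuous, because $\omega$ is open.

Let $C$ be the closure of a nonempty bounded open set. Let $f$ be a smooth diffeomorphism of $\mathcal M$, smoothly isotopic to the identity. In $\mathbb R^d$, this only means that $f$ preserves orientation.

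**Condition 2** (Geometric condition). The functions $t^0$ and $t^1\circ f$ are finite on $C$.

By (2), the largest value of $M_e(X,f(X))$ over finite sets $X\subset C$ is
$$M_e(f):=\max_{x\in C}\big(t^0(x)+t^1(f(x))\big).$$

**Definition 1.** The cost for $n$ agents at time $T$ is
$$L_n(T):=\sup_{X\subset C,\ \#X\leqslant n}\ \inf\{\|u\|:\Psi_T(X)=f(X)\}\in[0,\infty].$$

The constraint is an equality of sets, so every permutation of the agents is allowed. Our first result needs no separation between the agents.

**Theorem II.1.** *Assume Condition 2 and let $T>M_e(f)$. There is a constant $c$ such that $L_n(T)\leqslant c\log n$ for all $n\geqslant2$.*

We now decide when the logarithm is needed, in two geometries. We write $x=(y,z)\in\mathbb R^{d-1}\times\mathbb R$ and $e_d=(0,1)$. A convex body is a compact convex set with nonempty interior.

**Condition 3** (Corridor). We have $\mathcal M=\mathbb R^d$, $v=e_d$ and $\omega=\Sigma\times(0,1)$, with $\Sigma$ open and convex. The set $C\subset\Sigma\times(-\infty,0)$ is a convex body, and $f(C)\subset\Sigma\times(1,\infty)$.

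**Condition 4** (Blind spot). The set $K:=\mathcal M\setminus\omega$ lies in a chart in which $v=e_d$ and $K$ is a convex body. The interior of $C$ contains $K\cup f^{-1}(K)$.

The corridor has the drift and the type of control region used in the numerical example of [1]. Both conditions imply Condition 2. In both cases we set
$$\tau:=\max_C t^0,$$
and we fix $p\in C$ with $t^0(p)=\tau$. For a blind spot we also set $q:=\Phi_\tau(p)$, so that $[p,q]$ is a longest chord of $K$ in the direction $v$.

**Definition 2.** Escape paths and their heights are defined as follows.

- In a corridor, an escape path is a continuous path from $f(p)$ to $\omega$ that meets $f(C)$ only at its initial time. Its height is the maximum of $t^1$ along it.
- For a blind spot, an escape path is a continuous $\gamma:[0,1]\to\mathcal M$ with $\gamma(r)=\Phi_{-r}(p)$ and $f(\gamma(1-r))=\Phi_r(q)$ for small $r\geqslant0$. Its height is
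$$\sup_{0<r\leqslant r'<1}\big(t^0(\gamma(r))+t^1(f(\gamma(r')))\big).$$

In both cases, $m(f)$ is the infimum of the heights of escape paths.

**Theorem II.2.** *Assume either Condition 3, or Condition 4 with $\mathcal M$ simply connected. Then*
$$M_u(f):=\max\{M_e(f),\ \tau+m(f)\}$$
*is the infimum time for uniform control of System (1), in the following sense.*

*(i) For each $T>M_u(f)$, there is a smooth control such that $\Psi_T=f$ on $C$. In particular, $\sup_nL_n(T)<\infty$.*

*(ii) For each $T\in(M_e(f),M_u(f)]$, there is $c>0$ such that*
$$c^{-1}\log n-c\leqslant L_n(T)\leqslant c\log n\qquad\text{for all }n\geqslant2.$$

*(iii) For each $T\in(0,M_e(f)]$, except possibly one value $T\leqslant\tau$, we have $L_n(T)=\infty$ for all $n$.*

The new term has a simple meaning. In a corridor, the flow also carries the empty space behind the last agent. This space reaches $\omega$ after time $\tau$, and at the final time it has to contain an escape path. For a blind spot, some point enters the longest chord at every instant and is then out of reach for a time $\tau$. The initial positions of these points form a path.

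We finally consider the worst target for a blind spot. The largest value of $M_e(f)$ is $2\tau$ on every $\mathcal M$. The uniform time, in contrast, depends on the global topology, however small $K$ is.

**Theorem II.3.** *Let $K$ be as in Condition 4, with $\mathcal M$ not necessarily simply connected. Set $T^*:=3\tau$ if $\mathcal M$ is the union of two smoothly embedded closed balls, and $T^*:=2\tau$ otherwise.*

*(i) For each $T>T^*$ and all $f$ and $C$, there is a smooth control such that $\Psi_T=f$ on $C$.*

*(ii) For each $T\in(0,T^*)$, there are $f$ and $C$ such that $\sup_nL_n(T)=\infty$.*

**Remark II.1.** A manifold covered by two such balls is homeomorphic to a sphere [10]. Thus $T^*=3\tau$ on $\mathbb S^d$, while $T^*=2\tau$ on $\mathbb R^d$ and on tori. On $\mathbb S^d$, Condition 4 allows $\omega$ to be a small convex cap: take $v=e_d$ and a large ball $K$ in stereographic coordinates.

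## III. Proofs of main results

The letter $c$ denotes constants that may depend on $\mathcal M,v,\omega,C,f,T$, but not on $n$, $X$ or $u$. Trajectories of $v$ are called free. We use three elementary facts.

**(F1)** If $\|u\|\leqslant L$, then $\Psi_t\circ\Psi_s^{-1}$ is $ce^{LT}$-Lipschitz for $s,t\in[0,T]$, by Gronwall's lemma.

**(F2)** A piece of free trajectory outside $\omega$ is a trajectory for every control. Hence a controlled trajectory with $x(t)\in\omega$ satisfies $t^0(x(0))\leqslant t$ and $t^1(x(T))\leqslant T-t$.

**(F3)** If $\phi_t$ is the flow of $w(t)$, then $\Psi_t\circ\phi_t$ is the flow of $v+u+(\Psi_t)_*w(t)$.

We also use two classical results. They concern orientation-preserving smooth embeddings of a closed $d$-ball $B$ in a connected oriented $d$-manifold without boundary.

**(T1)** Any two such embeddings are isotopic. Every isotopy of them extends to a compactly supported isotopy of the manifold [11, Ch. 8].

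**(T2)** For an interior point $b$ of $B$, the map $j\mapsto Dj(b)$ is a weak homotopy equivalence from the space of these embeddings to the bundle of positive frames [12].

### A. A logarithmic upper bound

*Proof of Theorem II.1.* We first build a control that realizes $f$ near finitely many fixed points. We then concentrate the crowd near these points when it first enters $\omega$, and spread it out again before it leaves.

**Step 1: Cells.** For each $x\in C$ there are times $0<s<s'<T$ such that $\Phi_s(x)$ and $\Phi_{s'-T}(f(x))$ lie in $\omega$. By compactness, there are $\eta>0$ and a connected open set $\omega_0\Subset\omega$ such that both space-time points can always be taken in
$$W:=\omega_0\times(\eta,T-\eta).$$
Just before the curve $(\Phi_t(x),t)$ first meets $\overline W$, the point $\Phi_t(x)$ lies in $\omega$. The same holds backward in time from $f(x)$.

Properties (a) and (b) below are open in $x$. We can therefore take a smooth triangulation so fine that each of the finitely many closed $d$-simplices $\Delta_j$ meeting $C$ has the following data. There are an open set $O_j\supset\Delta_j$, times $s_j<s_j'$, and compact intervals $I_j,I_j'\subset(0,T)$ of positive length, such that for all $x\in O_j$:

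(a) $(\Phi_{s_j}(x),s_j)\in W$, $\ \Phi_t(x)\in\omega$ for $t\in I_j$, and $(\Phi_t(x),t)\notin\overline W$ for $t\leqslant\max I_j$;

(b) $(\Phi_{s_j'-T}(f(x)),s_j')\in W$, $\ \Phi_{t-T}(f(x))\in\omega$ for $t\in I_j'$, and $(\Phi_{t-T}(f(x)),t)\notin\overline W$ for $t\geqslant\min I_j'$.

**Step 2: A control independent of the crowd.** Choose interior points $a_j$ of $\Delta_j$ with $\Phi_T(a_j)\neq f(a_k)$ for $j\neq k$. Join $a_j$ to $f(a_j)$ by a smooth curve on $[0,T]$ that lies in $\omega_0$ on $[s_j,s_j']$ and is free outside a compact subinterval of $(s_j,s'_j)$.

The free parts of different curves never collide. Since $d\geqslant2$, a small perturbation of the other parts makes the graphs disjoint. As in [1], cut-offs around these graphs give a smooth control $u_0$, supported in $W$, whose flow satisfies $\Psi_T(a_j)=f(a_j)$.

The map $\Psi_T^{-1}\circ f$ fixes $a_j$ and preserves orientation. By (T1), it agrees near $a_j$ with the end of an isotopy supported in an arbitrarily small ball around $a_j$. We insert this isotopy by (F3) during a short time interval around $s_j$. The modified $u_0$ is still supported in $W$, and now
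$$g:=\Psi_T^{-1}\circ f\ \text{ is the identity on a neighborhood }B_j\text{ of each }a_j.$$
In the rest of this proof, $\Psi_t$ is the flow of $v+u_0$.

**Step 3: Concentration.** In the barycentric coordinates $\lambda_i$ of $\Delta_j$, define
$$\mu(x):=\min_i\frac{\lambda_i(x)}{\lambda_i(a_j)},\qquad \widetilde w_j(x):=\mu(x)(a_j-x).$$
Extended by zero, $\widetilde w_j$ is a Lipschitz field. Along its flow we have $\dot\mu=\mu(1-\mu)$, and $\mu=1$ only at $a_j$. Points at distance at least $r$ from $\partial\Delta_j$ thus lie in any prescribed neighborhood of $a_j$ after a time $\log(1/r)+c$.

We now move the cells away from the agents. Take compactly supported smooth fields $Y_i$, finitely many, that span the tangent spaces along $C$. Let $h_\xi$ be the time-one flow of $\sum\xi_iY_i$. For $\xi$ in a small fixed ball:

- the sets $h_\xi(\Delta_j)$ cover $C$, and $h_\xi(\Delta_j)\subset O_j$;
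- $h_\xi$ sends a fixed neighborhood of $a_j$ into $B_j$;
- $\xi\mapsto h_\xi^{-1}(x)$ is a submersion, uniformly in $x\in C$.

For a given $x\in C$, the set of $\xi$ such that $h_\xi^{-1}(x)$ is within distance $r$ of $\bigcup_j\partial\Delta_j$ therefore has measure at most $cr$. If $\#X\leqslant n$, some $\xi$ avoids all these sets for $x\in X$, with $r=1/(cn)$.

Fix this $\xi$, and put $Q_j:=h_\xi(\operatorname{int}\Delta_j)$ and $w_j:=(h_\xi)_*\widetilde w_j$. For $R=\log n+c$, the time-$R$ flow $\Gamma$ of $\sum_jw_j$ sends $X$ into $\bigcup_jB_j$.

**Step 4: The control.** Define
$$w(t):=R\sum_j\Big(\frac{\mathbf 1_{I_j}(t)}{|I_j|}\,w_j-\frac{\mathbf 1_{I_j'}(t)}{|I_j'|}\,g_*w_j\Big),\qquad u:=u_0+(\Psi_t)_*w(t).$$
By (a), $\Psi_t(Q_j)=\Phi_t(Q_j)\subset\omega$ for $t\in I_j$. By (b), $\Psi_t(g(Q_j))=\Phi_{t-T}(f(Q_j))\subset\omega$ for $t\in I'_j$. Hence $u$ vanishes outside $\omega$. Since $\Psi_t$ and $g$ do not depend on $X$, we have $\|u\|\leqslant c\log n$.

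It remains to compute the flow $\phi_t$ of $w$. Suppose that $x\in Q_j\cap g(Q_k)$. The curve $(\Psi_t(x),t)$ meets $\overline W$, for otherwise it would be free, contradicting (a) at time $s_j$. It does not meet $\overline W$ for $t\leqslant\max I_j$, nor for $t\geqslant\min I_k'$. Thus $I_j$ precedes $I'_k$ whenever $Q_j\cap g(Q_k)\neq\varnothing$.

Fields that vanish outside disjoint open sets have commuting flows. We may therefore perform all the concentrations before all the expansions, which gives
$$\phi_T=g\circ\Gamma^{-1}\circ g^{-1}\circ\Gamma .$$
Since $g$ fixes $\Gamma(X)$ pointwise, $\phi_T=g$ on $X$. By (F3), the control $u$ sends each $x\in X$ to $\Psi_T(g(x))=f(x)$. ∎

### B. Lower bounds

We first show that permutations do not help a control of moderate size, because labels can be encoded in the sizes of clusters.

**Proposition 1.** *If $L_n(T)<L$, there is a control with $\|u\|\leqslant L$ and*
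$$\sup_C\operatorname{dist}(\Psi_T,f)\leqslant ce^{LT}n^{-1/(2d)}.$$

*Proof.* Let $N:=\lfloor\sqrt n\rfloor$. Choose distinct points $b_1,\dots,b_N\in C$ that are $cN^{-1/d}$-dense in $C$. Let $X_k\subset C$ consist of $k$ points within distance $\eta$ of $b_k$. The union $X$ of these sets has at most $n$ points, so a control with $\|u\|\leqslant L$ steers it to $f(X)$.

Take $\eta$ small in terms of $L$ and the $b_k$. By (F1), each $\Psi_T(X_k)$ lies in a single cluster $f(X_l)$, and $\Psi_T^{-1}(f(X_l))$ lies in a single cluster of $X$. Hence $\Psi_T(X_k)=f(X_l)$, and counting gives $l=k$. So $\Psi_T(b_k)$ is within $ce^{LT}\eta$ of $f(b_k)$. We conclude by (F1) and the density of the $b_k$. ∎

We next record one geometric fact for each setting.

In a corridor, move a point $x\notin C$ close to $p$ radially away from a fixed interior point of $C$. It stays outside $C$, and it reaches the half-space $\{z<-\tau\}$ within a distance $c|x-p|$. This half-space is disjoint from $C$ and has $p$ on its boundary. Therefore:

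**(F4)** Points outside $f(C)$ within a small distance $r$ of $f(p)$ can be joined to each other, and to $f(p)$, inside the ball $B(f(p),cr)$. The paths avoid $f(C)$, except for an endpoint at $f(p)$.

For a blind spot, $\tau e_d$ lies on the boundary of the convex body $K-K$. Hence there is a linear form $\ell$ with $\ell(e_d)=1$ and $\ell\leqslant\tau$ on $K-K$. Taking $\ell(x-p)$ as last coordinate, we obtain a positively oriented chart in which
$$v=e_d,\qquad p=0,\qquad q=\tau e_d,\qquad K\subset\{0\leqslant z\leqslant\tau\}. \tag{3}$$
We may assume that the metric is Euclidean near $K$ in this chart, since this changes $\|u\|$ by a bounded factor.

**Proposition 2.** *Assume Condition 3 or 4, and let $T>M_e(f)$. There is $\kappa>0$ with the following property. If $L\geqslant1$ and a control satisfies*
$$\|u\|\leqslant L,\qquad \sup_C\operatorname{dist}(\Psi_T,f)\leqslant\varepsilon:=\kappa e^{-2LT},$$
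*then $m(f)<T-\tau$.*

*Proof.* **Corridor.** Here (F1) holds with $c=1$. Put $\sigma:=2e^{LT}\varepsilon$ and
$$\gamma(s):=\Psi_T(p-se_d),\qquad s\geqslant\sigma.$$
The point $p-se_d$ is at distance $s$ from $C$. So $\gamma(s)$ is at distance at least $2\varepsilon$ from $\Psi_T(C)$, and it lies outside $f(C)$. Moreover, $|\gamma(\sigma)-f(p)|\leqslant3\kappa$.

The path $\gamma$ stays in $\Sigma\times\mathbb R$, whose complement is a union of free trajectories. It starts in $\{z>1\}$ if $\kappa$ is small, and it lies in $\{z<0\}$ for large $s$. We stop it when it first reaches $z=1/2$. Whenever $\gamma(s)$ lies in $\{z>1\}$, the trajectory from $p-se_d$ has crossed $\omega$, and (F2) gives $t^1(\gamma(s))\leqslant T-\tau-s$.

Finally, we join $f(p)$ to $\gamma(\sigma)$ by (F4). On this piece $t^1\leqslant M_e(f)-\tau+c\kappa$. For small $\kappa$, we obtain an escape path of height less than $T-\tau$.

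**Blind spot.** Put $S:=T-\tau$. Since $t^0(p)=t^1(q)=\tau$ and $T>M_e(f)$, we have
$$t^1(f(p))<S,\qquad t^0(f^{-1}(q))<S. \tag{4}$$
Choose $S'<S$ and a small $r>0$ such that $t^1\circ f\leqslant S'$ on $B(p,r)$, $\ t^0\circ f^{-1}\leqslant S'$ on $B(q,r)$, and $\overline B(q,2r)\subset f(C)$. The half-balls
$$P^-:=B(p,r)\cap\{z<0\},\qquad P^+:=B(q,r)\cap\{z>\tau\}$$
lie in $\omega$.

Let $\sigma:=\sigma_0/L$, with a fixed $0<\sigma_0<\min\{1/4,r/2,S/2\}$. Since $u$ vanishes at $p$ and $q$, we have $|u|\leqslant1/2$ within distance $2\sigma$ of these points. Hence a trajectory that passes through $p$ at time $t$ was in $P^-$ at time $t-\sigma$. A trajectory that passes through $q$ at time $t$ is, at time $t+\sigma$, the center of a ball of radius $\sigma/4$ contained in $P^+$.

Define $\gamma(s):=\Psi_s^{-1}(p)$ for $s\in[\sigma,S-\sigma]$. The trajectory from $\gamma(s)$ is at $p$ at time $s$, hence at $q$ at time $s+\tau$. By (F2),
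$$t^0(\gamma(s))\leqslant s-\sigma,\qquad \gamma(\sigma)\in P^-.$$

Suppose that $\gamma(s)\in C$. By (F1), the trajectory that ends at $f(\gamma(s))$ stays within $c\kappa e^{-LT}$ of the trajectory from $\gamma(s)$. This distance is less than $\sigma/4$ for a small $\kappa$ independent of $L$. The former trajectory is then in $P^+$ at time $s+\tau+\sigma$, and so
$$t^1(f(\gamma(s)))\leqslant S-s-\sigma .$$
This also holds when $\gamma(s)\notin C$, since the left-hand side is then zero.

On $\overline B(q,2r)$, the map $\Psi_T\circ f^{-1}$ is within $\varepsilon<r$ of the identity. By Brouwer's theorem, $\Psi_T(C)\supset B(q,r)$. As $\Psi_T(\gamma(S-\sigma))\in P^+$, we get $\gamma(S-\sigma)\in C$. The previous paragraph then gives $f(\gamma(S-\sigma))\in P^+$.

We complete $\gamma$ into an escape path with an initial piece in $P^-$ and a final piece in $f^{-1}(P^+)$. On the first piece $t^0=0$, and on the second $t^1\circ f=0$. The height is therefore at most $\max\{S',S-2\sigma\}<S$. ∎

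*Proof of Theorem II.2, Items (ii) and (iii).*

**Item (ii).** The upper bound is Theorem II.1. Since $T\leqslant\tau+m(f)$, Propositions 1 and 2 give
$$ce^{LT}n^{-1/(2d)}>\kappa e^{-2LT}\qquad\text{for every }L>\max\{1,L_n(T)\}.$$
Taking logarithms yields the lower bound.

**Item (iii).** If $T>\tau$, every trajectory from a point $x\in C$ spends an interval of time in $\omega$. If it ends at $f(x)$, then (F2) gives $T>t^0(x)+t^1(f(x))$. Thus $L_1(T)=\infty$ for $\tau<T\leqslant M_e(f)$. If $T\leqslant\tau$, then $\Psi_T(p)=\Phi_T(p)$ for every control, and this point equals $f(p)$ for at most one $T$. ∎

### C. Uniform control in a corridor

In both geometries, we will squeeze a convex body into a thin tube around an escape path. We first isolate this construction. For $Z\subset\mathbb R^d$, we denote its closed $\delta$-neighborhood by $Z_\delta$.

Let $K\subset\{z_p\leqslant z\leqslant z_q\}$ be a convex body containing $p=(0,z_p)$ and $q=(0,z_q)$. Assume that $S:=T-(z_q-z_p)>0$, and consider the dumbbell
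$$Z:=K\ \cup\ \{p-se_d:0\leqslant s\leqslant S\}\ \cup\ (K-Te_d).$$
Let $E^+$ and $E^-$ be orientation-preserving embeddings into $\mathcal M$ of neighborhoods of $K$ and $K-Te_d$. Let $\gamma:[0,S]\to\mathcal M$ be an immersion, equal to $E^+(p-se_d)$ near $s=0$ and to $E^-(p-se_d)$ near $s=S$.

A *framing* is a smooth path $F(s)$ of positive frames along $\gamma$, with last vector $-\gamma'(s)$, that equals $DE^\pm(p-se_d)$ near the two ends. Framings exist, because the positive frames with a given last vector form a connected set.

**Proposition 3.** *(i) For each framing $F$, there is a local diffeomorphism $E$ on a neighborhood of $Z$ that equals $E^\pm$ near the two bodies and satisfies $E(p-se_d)=\gamma(s)$ and $DE(p-se_d)=F(s)$.*

*(ii) For each $\delta>0$, there is a diffeomorphism $\rho$ of $\mathbb R^d$ that preserves $z$, is the identity on $Z_\delta$, and satisfies*
$$\rho(K_\delta-te_d)\subset Z_{2\delta}\cap(K_\delta-te_d)\qquad\text{for all }t\in[0,T].$$

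*Proof.* (i) For small $y$, set $E(y,z_p-s):=\exp_{\gamma(s)}\xi(y,s)$. Here $\xi$ interpolates, with a cut-off in $s$, between $\exp_{\gamma(s)}^{-1}E^\pm(y,z_p-s)$ near the ends and $F(s)(y,0)$ in the middle. These expressions have the same first-order expansion at $y=0$, so $DE=F$ along the segment.

(ii) The sets $K$ and $Z$ are invariant under the contractions $(y,z)\mapsto(\lambda y,z)$, $0\leqslant\lambda\leqslant1$. So are $K_\delta-te_d$ and $Z_{2\delta}$. Take a smooth $\chi$ with values in $[0,1]$, equal to $0$ on $Z_\delta$ and to $1$ outside $Z_{2\delta}$. The forward flow of $-\chi(y,z)(y,0)$ then preserves these sets.

Outside $Z_{2\delta}$, this flow makes $|y|$ decay exponentially. Points of $K_\delta-te_d$ with $|y|\leqslant\delta$ lie in $Z_{2\delta}$. We can thus take for $\rho$ the flow at a large time. ∎

*Proof of Theorem II.2, Item (i), under Condition 3.*

**Step 1: An embedded dumbbell.** After a translation in $y$, we have $p=(0,-\tau)$. Choose an affine shear $A$, fixing $p$ and preserving $z$, such that $K:=A^{-1}(C)$ has a highest point $q=(0,z_q)$. We have $z_q<0$ and $T>\tau$, so $S>0$. Define
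$$E^+:=f\circ A,\qquad E^-(x):=A(x+Te_d)-Te_d .$$
These maps send the two bodies to $f(C)$ and $C-Te_d$.

Since $m(f)<T-\tau$, (F4) shows that the two prescribed end arcs of $\gamma$ enter the same component of the open set
$$\big(\Sigma\times(z_q-T,\ 1+T-\tau)\big)\setminus f(C).$$
We join them in this component to form a smooth embedded arc $\gamma$. The map $E$ of Proposition 3 is then injective on $Z$. Hence it embeds a neighborhood of $Z$ in $\Sigma\times\mathbb R$.

Choose $\eta>0$ such that $M_e(f)\leqslant T-3\eta$ and $z(\gamma)\leqslant1+T-\tau-3\eta$. For $x\in K$ and $x'\in Z$ with $z(x)-T\leqslant z(x')\leqslant z(x)$, we claim that
$$z(x)-T\leqslant z(E(x'))\leqslant1+T-3\eta+z(x). \tag{5}$$
Indeed:

- on $K$, we have $1<z(E(x'))\leqslant1+M_e(f)+z(x')$;
- on the segment, we use the bounds on $\gamma$ and $-\tau\leqslant z(x)\leqslant z_q$;
- on $K-Te_d$, we have $z(E(x'))=z(x')$.

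Fix $\delta$ so small that $E$ embeds $Z_{2\delta}$ in $\Sigma\times\mathbb R$ and equals $E^\pm$ within distance $\delta$ of the two bodies. By compactness, we may also require that (5) holds with an error less than $\eta$ for $x\in K_\delta$ and $x'\in Z_{2\delta}$. Take $\rho$ from Proposition 3.

**Step 2: The motion of the crowd.** Let $\psi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,\eta]$ and to $0$ on $[2\eta,\infty)$. For $x=(y,z)\in K_\delta$, define
$$J_t(x):=E\circ\rho\big(x-T\psi(z+t)e_d\big)+(t-T)e_d .$$
Each $J_t$ is an embedding, since $z\mapsto z-T\psi(z+t)$ has derivative at least $1$. By Step 1,
$$z+t-\eta-2T<z(J_t(x))<1+z+t-2\eta. \tag{6}$$

Let $\varphi$ be an increasing diffeomorphism of $\mathbb R$ with $\varphi(z)=z+2T$ for $z\leqslant-2T$ and $\varphi(z)=z$ for $z\geqslant1$. Put $j_t:=(\mathrm{id}\times\varphi)\circ J_t$. On $K$, we have $j_0=A$ and $j_T=f\circ A$.

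Suppose that $j_t(x)\notin\omega$. There are two cases.

- If $z(J_t(x))\leqslant-2T$, then (6) gives $z+t<\eta$. So $J_t(x)=A(x)+(t-2T)e_d$, also at nearby times.
- If $z(J_t(x))\geqslant1$, then (6) gives $z+t>2\eta$. So $J_t(x)=f(A(x))+(t-T)e_d$, also at nearby times.

In both cases, $\partial_tj_t(x)=e_d$.

Take a cut-off $\zeta$ equal to $1$ on $K$ and supported in the interior of $K_\delta$. Define
$$u(j_t(x),t):=\zeta(x)\big(\partial_tj_t(x)-e_d\big),$$
and $u:=0$ elsewhere. This control is smooth, compactly supported, and zero outside $\omega$. For $x\in K$, the curve $j_t(x)$ solves (1). Hence $\Psi_T=f$ on $C$. ∎

### D. Uniform control with a blind spot

We use the coordinates (3) and put $S:=T-\tau$. The dumbbell is now built on the blind spot $K$, with
$$E^+(x):=x,\qquad E^-(x):=f^{-1}(x+Te_d).$$
The point $\gamma(s)$ will be the initial position of the agent that enters the longest chord at time $s$. We call an immersion $\gamma:[0,S]\to\mathcal M$ a *schedule* if:

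(S1) $\gamma(s)=\Phi_{-s}(p)$ near $0$, and $f(\gamma(s))=\Phi_{S-s}(q)$ near $S$;

(S2) $t^0(\gamma(s))<s$ for $s>0$, and $t^1(f(\gamma(s)))<S-s$ for $s<S$;

(S3) $\gamma(s)\neq\gamma(s')$ whenever $0<|s-s'|\leqslant\tau$.

A framed schedule gives a map $E$ by Proposition 3, and a path of frames $t\mapsto DE(-te_d)$ on $[0,T]$. We call it *compatible* if this path is homotopic, with fixed ends, to $t\mapsto DG_t(p)$ for some smooth isotopy $G_t$ of $\mathcal M$ from the identity to $f^{-1}$.

**Proposition 4.** *Assume Condition 4 and $T>M_e(f)$. If there is a compatible framed schedule, then there is a smooth control such that $\Psi_T=f$ on $C$.*

*Proof.* **Step 1: The inverse flow near $K$.** We claim that $E$ is injective on $Z\cap(K-te_d)$ for each $t\in[0,T]$. This set has three kinds of points:

- points $x\in K$, for which $t^0(E(x))\geqslant t$ by convexity;
- points $x\in K-Te_d$, for which $t^1(f(E(x)))\geqslant T-t$;
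- points $-se_d$ with $0<s<S$ and $s\leqslant t\leqslant s+\tau$.

The map $E$ is injective on each kind, by (S3) for the third. The first two kinds have disjoint images, because $T>M_e(f)$. For the third kind, (S2) gives $t^0(\gamma(s))<t$ and $t^1(f(\gamma(s)))<T-t$. This proves the claim.

For small $\delta$, the map $E$ is then injective on $Z_{2\delta}\cap(K_\delta-te_d)$ for all $t$. Otherwise, as $\delta\to0$, a subsequence of pairs with equal images would converge to a pair in some $Z\cap(K-te_d)$. The two limits would coincide, contradicting the local injectivity of $E$.

Take $\rho$ from Proposition 3, and a smooth convex body $B\subset K_\delta$ that contains $K$ in its interior. The maps
$$E_t(x):=E\circ\rho(x-te_d),\qquad x\in B,$$
are embeddings, with $E_0=\mathrm{id}$ and $E_T=f^{-1}$ on $B$.

**Step 2: Extension to $\mathcal M$.** We have $DE_t(p)=DE(-te_d)$. By compatibility and (T2), there is a smooth family of embeddings $H_{\lambda,t}$ of $B$ with $H_{0,t}=G_t$ and $H_{1,t}=E_t$. It is independent of $\lambda$ for $t=0$ and $t=T$.

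Let $\zeta$ be a cut-off equal to $1$ near $K$ and supported in the interior of $B$. For fixed $t$, integrate the field $(\zeta\,\partial_\lambda H_{\lambda,t})\circ H_{\lambda,t}^{-1}$, extended by zero, from $\lambda=0$ to $\lambda=1$. This gives diffeomorphisms $k_t$ with $k_0=k_T=\mathrm{id}$ and $k_t\circ G_t=E_t$ near $K$.

The isotopy $\Psi_t:=(k_t\circ G_t)^{-1}$ goes from the identity to $f$. Since $E_t(x)$ depends only on $x-te_d$, its velocity field equals $e_d=v$ near $K$. The difference $u$ between this field and $v$ is the required control. If $\mathcal M=\mathbb R^d$, we multiply it by a cut-off equal to $1$ on $\bigcup_t\Psi_t(C)$. ∎

When some agents are in $\omega$ at both the initial and the final time, they can feed the blind spot for a long period.

**Proposition 5.** *Assume Condition 4, $T>2\tau$ and $K\cup f^{-1}(K)\neq\mathcal M$. Then there is a compatible framed schedule.*

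*Proof.* Choose $\eta>0$ with $S-2\eta>\tau$, and a small closed ball $U$ disjoint from $K\cup f^{-1}(K)$. On $[\eta,S-\eta]$, let $\gamma$ be an embedded arc in the interior of $U$.

The sets $\omega$ and $f^{-1}(\omega)$ are connected. We can thus extend $\gamma$ so that (S1) holds and:

- $\gamma$ is embedded on $[0,S-\eta]$, and lies in $\omega$ on $(0,S-\eta]$;
- $\gamma$ is embedded on $[\eta,S]$, and lies in $f^{-1}(\omega)$ on $[\eta,S)$.

Since $t^0,t^1\leqslant\tau<S-2\eta$, these properties imply (S2) and (S3).

Choose a framing $F$ and an isotopy $G_t$. Up to homotopy, the two paths of frames differ by the insertion of a loop based at $F(S/2)$. Since $d\geqslant2$, this loop can be pushed off the convex body $K$.

By (T2) and (T1), applied in $\omega$, the loop is represented by $\lambda\mapsto Dg_\lambda F(S/2)$. Here $g_\lambda$ is an isotopy with compact support in $\omega$, with $g_0=\mathrm{id}$, and with $g_1=\mathrm{id}$ on $U$. Replace $(\gamma,F)$ by $(g_1\circ\gamma,Dg_1F)$ on $[0,S/2]$. All the listed properties persist. The homotopy $(\lambda,s)\mapsto Dg_\lambda F(s)$ shows that this change inserts the required loop. ∎

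*Proof of Theorem II.2, Item (i), under Condition 4.* By Proposition 4, it suffices to find a compatible framed schedule. We may assume that Proposition 5 does not apply.

**Step 1: A simple path.** The two end arcs prescribed by (S1), taken short and without their endpoints, are disjoint. This is clear if $p\neq f^{-1}(q)$. If $p=f^{-1}(q)$, then $T>M_e(f)=2\tau$, so $K\cup f^{-1}(K)=\mathcal M$. The arcs are again disjoint, since one avoids $K$ and the other avoids $f^{-1}(K)$.

Take an escape path $\gamma$ of height less than $S$. Put $a(r):=t^0(\gamma(r))$ and $b(r):=t^1(f(\gamma(r)))$, except that $a(0):=0$ and $b(1):=0$. These functions are upper semicontinuous, $a$ vanishes near $0$, and $b$ vanishes near $1$. With (4), we obtain
$$a(r)+b(r')<S\qquad\text{for all }0\leqslant r\leqslant r'\leqslant1. \tag{7}$$

By semicontinuity, (7) survives small uniform perturbations of $\gamma$ on compact subsets of $(0,1)$. We may thus assume that $\gamma$ is an immersion whose interior avoids its endpoints and has finitely many transversal double points. Erasing a loop preserves the order of the remaining points, so it preserves (7). After erasing loops and rounding corners, $\gamma$ is injective, except possibly for $\gamma(0)=\gamma(1)$. In that case $S>\tau$. So (S3) holds for every parametrization by $[0,S]$.

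**Step 2: Timing.** Define
$$\alpha(r):=\max_{[0,r]}a,\qquad\beta(r):=S-\max_{[r,1]}b .$$
Both functions are nondecreasing, $\alpha$ is upper semicontinuous, and $\beta$ is lower semicontinuous. By (7), $\alpha<\beta$.

Extend $\alpha$ by constants, and mollify $r\mapsto\alpha(r+\eta)+\eta(1+r)$ at scale $\eta$. For small $\eta$, this gives a smooth $\theta$ with $\theta'>0$ and $\alpha<\theta<\beta$ on $[0,1]$. We lower $\theta$ near $0$, where $\alpha=0$, and raise it near $1$, where $\beta=S$. We do this so that $\theta$ becomes a diffeomorphism onto $[0,S]$ and $\gamma\circ\theta^{-1}$ satisfies (S1). This curve satisfies (S2), and so it is a schedule.

**Step 3: Framing.** Choose a framing $F$ and an isotopy $G_t$. As $\mathcal M$ is simply connected, the fundamental group of its positive frame bundle is generated by one full turn of a frame in a plane. The two paths of frames therefore differ by a number of such turns.

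If $d\geqslant3$, we correct this by rotating the first two vectors of $F$ along $\gamma$. If $d=2$, then $\mathcal M$ is a plane or a sphere. We then compose $G_t$ on the right with a loop of rotations about $p$. ∎

### E. The worst target

*Proof of Theorem II.3.* We may enlarge $C$ so that Condition 4 holds. Since $t^0,t^1\leqslant\tau$, we have $M_e(f)\leqslant2\tau$ and $m(f)\leqslant2\tau$.

**Item (i).** If $\mathcal M$ is not a union of two balls, then $K\cup f^{-1}(K)\neq\mathcal M$, because $K$ lies in a smoothly embedded ball. Propositions 4 and 5 apply for $T>2\tau$.

If $\mathcal M$ is a union of two balls, it is simply connected, since a loop pushed off the first ball lies in the second. Theorem II.2 applies for $T>3\tau$.

**Item (ii).** For $T\leqslant\tau$, take $f=\mathrm{id}$. For $\tau<T\leqslant2\tau$, take $f$ with $f(p)=q$. In both cases $L_1(T)=\infty$, by the proof of Theorem II.2 (iii), which does not use simple connectedness.

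Now let $\mathcal M=B^0\cup B^1$ be a union of two balls, and let $2\tau<T<3\tau$. Fix $\eta>0$ with $3\tau-2\eta>T$. The functions $t^0$ and $t^1$ are concave on $K$. So there are closed balls $A^0,A^1\subset K$ with $t^i\geqslant\tau-\eta$ on $A^i$.

By (T1), there are diffeomorphisms $h_i$, isotopic to the identity, with $h_i(A^i)=B^i$. For $f:=h_1^{-1}\circ h_0$, we get
$$A^0\cup f^{-1}(A^1)=\mathcal M .$$
An escape path lies outside $A^0$ just after its start, and outside $f^{-1}(A^1)$ just before its end. By connectedness, it meets $A^0\cap f^{-1}(A^1)$ in between. Hence $m(f)\geqslant2\tau-2\eta$, and $M_e(f)<T<M_u(f)$. We conclude by Theorem II.2 (ii). ∎

## IV. Algorithm and examples

Under the assumptions of Theorem II.2, the construction can be summarized as follows. No step involves the number of agents, their positions, or a permutation.

**Algorithm 1** (Minimal time for uniform control).

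- **Step 1:** Compute $\tau$, $p$ and $M_e(f)$.
- **Step 2:** Compute $m(f)$. For $T>M_u(f)$, choose an escape path of height less than $T-\tau$.
- **Step 3:** Build the dumbbell map $E$, and then the control, as in Section III-C or III-D.

We do not study a discretization of this procedure. We give instead three planar examples in which the times can be computed by hand.

**Example 1** (Corridor). Let $\omega=(-2,2)\times(0,1)$, let $C$ be the unit disc centered at $(0,-2)$, and let
$$f(y,z):=(-y,\ 1-z+y^2).$$
With $w:=z+2$, we have $t^0+t^1\circ f=4-2w+y^2$ on $C$. Its maximum is $6$, attained at $p=(0,-3)$, and $\tau=3$.

The upper boundary of $f(C)$ is the graph of $3+y^2+\sqrt{1-y^2}$. The point $f(p)=(0,4)$ lies in a hollow between two summits at $z=17/4$. Every escape path must pass over one of them, so $m(f)=13/4$. Thus
$$M_e(f)=6<M_u(f)=25/4 .$$

**Example 2** (Blind spot). Let $v(x)=x/|x|$ near the annulus $1\leqslant|x|\leqslant2$. Let $K$ be the closed upper half of this annulus, which is a rectangle in polar coordinates. Let $C$ be the disc of radius $3$, and $f(x):=-x$.

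Then $t^0=2-|x|$ on the upper half, and $t^1\circ f=|x|-1$ on the lower half. Hence $\tau=M_e(f)=1$.

An escape path has to cross the annulus. A crossing that meets both halves contains a point where $t^0+t^1\circ f=1$. A crossing within one half contains a point where $t^0=1$ or $t^1\circ f=1$. A radial crossing of the lower half has height $1$. So $m(f)=1$ and $M_u(f)=2$. The half-turn is possible for every finite crowd in any time $T>1$, but among these times its cost is bounded only for $T>2$.

**Example 3** (No uniform time). We take the rotation example of [1], with $\omega=(-2,0)\times(-3/2,3/2)$ and $v(x)=(-x_2,x_1)$, cut off for $|x|>3$. Let $C=\{1/2\leqslant|x|\leqslant1\}$ and $f(x):=x/4-(1,0)$. Then $M_e(f)=\pi$.

The origin is fixed under every control. The image of the unit circle by $\Psi_T$ therefore winds around it, and so $\sup_C|\Psi_T-f|\geqslant3/4$. By Proposition 1 and Theorem II.1, $L_n(T)$ is of order $\log n$ for every $T>\pi$. Thus the Geometric Condition and the convexity of $\omega$ do not ensure a finite uniform time. We leave open its characterization in general geometries.
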